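\documentclass[12pt]{article}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Srel}{S_{\rm rel}}
\newcommand{\hSrel}{\hat S_{\rm rel}}

\title{A short consistency proof for the detection of multiple relevant change points in functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bastian, Basu and Dette (2024) use binary segmentation and a block multiplier bootstrap to locate the changes in the mean of a functional time series whose sup-norm exceeds a threshold. Their main theorem says that, asymptotically, all such changes are found and any other point is reported with probability at most $\alpha$.

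We give a short, self-contained proof under weaker conditions on dependence and smoothness. It is built on one identity for CUSUM statistics and one maximal inequality. It needs no invariance principle, no functional limit theorem for the bootstrap and no delta method. For changes whose size equals the threshold, the original argument tacitly uses a non-degeneracy condition. We state it and show that the theorem is false without it.
\end{abstract}

\section{Introduction}

This paper concerns the detection of several changes in the mean of a time series of curves. The motivating example of Bastian, Basu and Dette (2024), henceforth BBD, is the knee angle of a runner, recorded stride by stride. A slipping sensor changes the mean curve a little and fatigue changes it more, so one looks only for \emph{relevant} changes: those whose sup-norm exceeds a given $\Delta>0$. BBD first estimate all change points, and then keep those whose estimated size is significantly larger than $\Delta$. Their main result (Theorem 4.2; we use the numbering of the arXiv version) guarantees that this works.

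Their proof rests on four substantial results. These are the consistency theorem of Rice and Zhang (2022) for binary segmentation, two limit theorems of Dette, Kokot and Aue (2020) for the sequential process and for its bootstrap version on $[0,1]^2$, and the directional delta method of C\'arcamo, Cuevas and Rodr\'iguez (2020). The limit theorems must then be transferred to overlapping random intervals, and the estimated extremal sets must be shown to converge in Hausdorff distance.

\medskip
{\bf Our contribution } We prove the theorem without any of these results. Two observations make this possible.

First, the CUSUM statistic of an interval differs from that of a subinterval by an affine function, and on a subinterval without a change it is pure noise. Applied at the empirical maximizer, this identity shows in one inequality that binary segmentation splits within $\Op(1)$ of a change point. Applied once more, it shows that maximizing over time adds a negligible amount to each detector. The time parameter thus disappears, and only the sums of the errors over the true segments remain.

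Second, the bound on false detections is one-sided, so a lower bound for the bootstrap quantile suffices. We may therefore restrict the bootstrap maximum to finitely many true extremal points. There the bootstrap is a conditionally Gaussian vector, and only its covariance matrix has to be computed.

Apart from textbook facts on weak convergence, we quote only two classical inequalities for real random variables. The printed statement needs two repairs, without which it is false. The segmentation statistic must be normalized as in the result that BBD cite for it (Remark \ref{conv}). If some change has size exactly $\Delta$, the limit must not be degenerate (Proposition \ref{counter}).

\medskip
{\bf Related literature } The procedure and the theorem are due to BBD, and the case of one change to Dette, Kokot and Aue (2020). Binary segmentation goes back to Vostrikova (1981). Its usual analysis starts from the fact that the noiseless statistic peaks at a change point (Venkatraman, 1992; Fryzlewicz, 2014). The piecewise quasiconvexity behind this is well known, see Kov\'acs et al.\ (2020), and our argument is a quantitative form of it applied directly to the data. The rate $\Op(1)$ is classical for real data (Bai, 1997).

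The auxiliary techniques are also not ours. They are the martingale decomposition of McLeish (1975), Kolmogorov's chaining, Bernstein's blocks, the analysis of a Gaussian multiplier bootstrap through its covariance (as in Chernozhukov, Chetverikov and Kato, 2013), and a conditioning argument in the style of Ylvisaker (1968). Later work studies different procedures: multiscale scans (Kutta, Dette and Wang, 2025), self-normalization (Bastian, 2026, who assumes an invariance principle and a non-degenerate variance), and high-dimensional Hilbert space data (B\"ucher and Decker, 2026). We know of no other proof of the theorem of BBD.

\section{Relevant change points and their estimation}

Write $\|\cdot\|$ for the sup-norm and $\|\cdot\|_2$ for the $L^2$-norm on $C([0,1])$. Fix $0=s_0<s_1<\dots<s_{m+1}=1$ and $\mu_1,\dots,\mu_{m+1}\in C([0,1])$ with $d_i=\mu_i-\mu_{i+1}\ne0$. With $k_i=\lfloor ns_i\rfloor$, the observations are
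\[
X_j=\mu_i+\epsilon_j\qquad(k_{i-1}<j\le k_i,\quad i=1,\dots,m+1).
\]
The errors $\epsilon_j=\epsilon_{n,j}$ form a triangular array. The target is $\Srel=\{s_i: 1\le i\le m,\ \|d_i\|>\Delta\}$. For $l\le k\le r$ with $l<r$ put
\[
C_{l,r}(k)=\sum_{j=l+1}^kX_j-\frac{k-l}{r-l}\sum_{j=l+1}^rX_j,\qquad
w_{l,r}(k)=\sqrt{\frac{(k-l)(r-k)}{r-l}}.
\]

\subsection{Segmenting the sample}

Given a threshold $\xi_n$, the routine BINSEG$(l,r)$ stops if $r-l\le1$. Otherwise it finds a maximizer $\hat k$ of
\begin{equation}\label{bs}
\|C_{l,r}(k)\|_2/w_{l,r}(k),\qquad l<k<r.
\end{equation}
If the maximum is at most $\xi_n$, it stops. If not, it records $\hat k$ and calls BINSEG$(l,\hat k)$ and BINSEG$(\hat k,r)$. Let $\hat k_1<\dots<\hat k_{\hat m}$ be the points recorded by BINSEG$(0,n)$, and put $\hat k_0=0$, $\hat k_{\hat m+1}=n$ and $\hat s_i=\hat k_i/n$.

\subsection{Selecting the relevant changes}

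Let $\hat\mu_i$ be the sample mean over $(\hat k_{i-1},\hat k_i]$ and $\hat d_i=\hat\mu_i-\hat\mu_{i+1}$. The residual $\hat\epsilon_{ij}$ is $X_j-\hat\mu_i$ for $j\le\hat k_i$ and $X_j-\hat\mu_{i+1}$ for $j>\hat k_i$. Let $L$ be a block length, and let $\zeta_k$ be independent standard normal variables, independent of the data. With $l=\hat k_{i-1}$ and $r=\hat k_{i+1}$, the $i$th detector and its bootstrap process are
\begin{align*}
\hat T_i&=\frac1{\sqrt{r-l}}\Big(\max_{l\le k\le r}\|C_{l,r}(k)\|-w_{l,r}(\hat k_i)^2\Delta\Big),\\
\hat W_i&=\frac1{\sqrt{(r-l)L}}\sum_{k=l+1}^r\Big(\mathbf 1_{\{k\le\hat k_i\}}-\frac{\hat k_i-l}{r-l}\Big)\zeta_k\sum_{j=k}^{(k+L-1)\wedge n}\hat\epsilon_{ij}.
\end{align*}
We regard a tuple $f=(f_i)$ of curves as the function $f(i,\sigma,t)=\sigma f_i(t)$, where $\sigma=\pm1$ and $t\in[0,1]$. The extremal set and, for a fixed $c_0>0$, its estimate are
\begin{align*}
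\cE&=\{(i,\sigma,t):\sigma d_i(t)=\|d_i\|\},\\
\hat\cE&=\{(i,\sigma,t):\sigma\hat d_i(t)\ge\|\hat d_i\|-c_0\log(n)/\sqrt n\}.
\end{align*}
Let $\p^*$ denote probability given the data. For $\alpha\in(0,1)$ define
\[
T^*=\max_{\hat\cE}\hat W,\qquad q^*=\inf\{x:\p^*(T^*\le x)\ge1-\alpha\},\qquad \hSrel=\{\hat s_i:\hat T_i>q^*\},
\]
with $\hSrel=\emptyset$ if $\hat m=0$.

\begin{remark}\label{conv}
This is the procedure of BBD, with the following conventions.
\begin{itemize}
\item[(a)] Their Algorithm 1, as printed, divides $C_{l,r}$ by $r-l$. On the full sample that statistic is $\Op(1)$, while $\xi_n\to\infty$, so no split would occur. We use the standardized statistic \eqref{bs} of Rice and Zhang (2022), whose theorem BBD invoke for this step.
\item[(b)] Their formulas contain interpolation terms and slightly different limits of summation. This changes $\hat T_i$ by at most $\|X_r\|/\sqrt{r-l}=\op(1)$. In $\hat W_i$ it affects blocks next to the segment boundaries and shifts the centering by $\Op(1/n)$. The proof of Lemma \ref{boot} discards errors of both kinds.
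\item[(c)] One may replace $\p^*$ by the empirical distribution of $R\to\infty$ replications. The bound $q^*=\Op(1)$ below holds with the same proof. Elsewhere we need $\p^*(T^*>x)$ only at a fixed $x$, where the two versions differ by $\Op(R^{-1/2})$.
\end{itemize}
\end{remark}

\section{Theoretical results}

Throughout, $K$ and $c$ are positive constants that do not depend on $n$ and may change from line to line. We assume the following.
\begin{itemize}
\item[\bf(A1)] Each row $\epsilon_{n,1},\dots,\epsilon_{n,n}$ is stationary and centered, with values in $C([0,1])$.
\item[\bf(A2)] $\E\|\epsilon_j\|^4\le K$.
\item[\bf(A3)] $\E|\epsilon_j(t)-\epsilon_j(t')|^J\le K|t-t'|^{\theta J}$ for some $J\ge2$ and $\theta\in(1/J,1]$.
\item[\bf(A4)] $\sum_{h\ge1}\phi(h)^{1/2}<\infty$. Here $\phi(h)$ is the supremum of $|\p(B\mid A)-\p(B)|$ over all $n$ and $k$, all $A\in\sigma(\epsilon_j:j\le k)$ with $\p(A)>0$, and all $B\in\sigma(\epsilon_j:j\ge k+h)$.
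\end{itemize}
The tuning parameters satisfy
\begin{equation}\label{tune}
\xi_n/\sqrt{\log n}\to\infty,\qquad\xi_n/\sqrt n\to0,\qquad L\to\infty,\qquad L^3/n\to0.
\end{equation}
Put $\Sigma_k=\epsilon_1+\dots+\epsilon_k$ and $\Gamma_n(t,t')=\E[\Sigma_n(t)\Sigma_n(t')]/n$. The next condition is assumed only where we say so. For $\alpha<1/2$ it asks for a positive long-run variance at a single extremal point.
\begin{itemize}
\item[\bf(N)] $\liminf_n\max_{(i,\sigma,t)\in\cE}\Gamma_n(t,t)>0$, with $\min$ in place of $\max$ if $\alpha\ge1/2$.
\end{itemize}

\begin{theorem}[segmentation]\label{seg}
Under {\rm(A1)--(A4)} and \eqref{tune}, we have $\p(\hat m=m)\to1$ and $\hat k_i-k_i=\Op(1)$ for $i=1,\dots,m$.
\end{theorem}

For a finite set $A$, let $A^{(n)}$ be the set of points within distance $\log(n)/n$ of a point of $A$.

\begin{theorem}[relevant changes]\label{main}
Assume {\rm(A1)--(A4)} and \eqref{tune}.
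\begin{itemize}
\item[\rm(i)] Let $\Srel=\emptyset$. Under {\rm(N)}, $\liminf_n\p(\hSrel=\emptyset)\ge1-\alpha$. If all $\|d_i\|<\Delta$, this probability tends to $1$, with or without {\rm(N)}.
\item[\rm(ii)] We always have
\begin{equation}\label{power}
\lim_{n\to\infty}\p\big(\Srel\subset\hSrel^{(n)}\big)=1.
\end{equation}
Under {\rm(N)},
\begin{equation}\label{level}
\liminf_{n\to\infty}\p\big(\hSrel\subset\Srel^{(n)}\big)\ge1-\alpha.
\end{equation}
If no $\|d_i\|$ equals $\Delta$, the probability in \eqref{level} tends to $1$, with or without {\rm(N)}.
\end{itemize}
\end{theorem}

Thus (N) matters only when some change has size exactly $\Delta$. There it cannot be omitted.

\begin{proposition}\label{counter}
For every $\alpha\in(0,1/2)$ there is a model with Lipschitz means and i.i.d., bounded, uniformly Lipschitz errors in which $\Srel=\emptyset$ but, under \eqref{tune}, $\liminf_n\p(\hSrel\ne\emptyset)>\alpha$.
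\end{proposition}

\begin{remark}\leavevmode
\begin{itemize}
\item[(a)] The hypotheses of Theorems 4.1 and 4.2 of BBD imply (A1)--(A4) and \eqref{tune}. They assume $2+\nu\ge4$ moments, a faster mixing rate, and $L=n^\beta$ with $1/5\le\beta\le2/7$. They also assume $|X_j(t)-X_j(t')|\le M|t-t'|^\theta$ with $\E M^J<\infty$. The errors then satisfy this bound with $M+\E M$, which gives (A3). The model of Proposition \ref{counter} meets all of their hypotheses.
\item[(b)] Condition (N) is used only to exclude an atom of the limit law at its $(1-\alpha)$-quantile, see \eqref{final}. So \eqref{level} holds whenever there is no such atom. The original proof needs the same property when it passes from weak convergence to rejection probabilities.
\item[(c)] Like Theorem 4.1 of BBD, Theorem \ref{seg} does not need (A3), and second moments suffice. Its proof can be read with $\|\cdot\|_2$ throughout. In that norm, \eqref{max} follows by integrating \eqref{scalar} with $p=2$ over $t$.
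\end{itemize}
\end{remark}

\appendix
\section{Appendix: proofs}

We write $|Y|_p=(\E|Y|^p)^{1/p}$ and abbreviate ``with probability tending to one'' to w.h.p. For curves, $\Op$ and $\op$ refer to the sup-norm. Let $\mathcal F_k=\sigma(\epsilon_j:j\le k)$, which is trivial for $k\le0$, and put $\phi(0)=1$. We quote two inequalities, both for $p\ge2$.
\begin{itemize}
\item (Ibragimov, 1962.) If $A$ is $\mathcal F_k$-measurable and $B$ is $\sigma(\epsilon_j:j\ge k+h)$-measurable, then
\begin{equation}\label{cov}
|{\rm Cov}(A,B)|\le2\phi(h)^{1-1/p}|A|_{p/(p-1)}|B|_p.
\end{equation}
\item (Burkholder, 1973, combined with the inequalities of Doob and Minkowski.) Real martingale differences $D_j$ satisfy $\big|\max_v|\sum_{j\le v}D_j|\big|_p^2\le K_p\sum_j|D_j|_p^2$.
\end{itemize}

\subsection{An identity and a maximal inequality}

Let $l\le u\le k\le v\le r$ with $u<v$. The difference $C_{l,r}-C_{u,v}$ is affine in $k$, and $C_{u,v}$ vanishes at $u$ and $v$. Hence
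\begin{equation}\label{chord}
C_{l,r}(k)=\frac{v-k}{v-u}\,C_{l,r}(u)+\frac{k-u}{v-u}\,C_{l,r}(v)+C_{u,v}(k).
\end{equation}

Fix $0<\gamma<\theta-1/J$ and put $\|f\|_H=|f(0)|+\sup_{t\ne t'}|f(t)-f(t')|/|t-t'|^\gamma$. This norm dominates $\|\cdot\|$, and its closed balls are compact in $C([0,1])$.

\begin{lemma}\label{maxlem}
For $p\ge2$, centered real variables $Y_j=f_j(\epsilon_j)$ and real numbers $y_j$,
\begin{align}
\Big|\max_{u\le v}\Big|\sum_{j=u}^vY_j\Big|\,\Big|_p^2&\le K\sum_{j=1}^n|Y_j|_p^2,\label{scalar}\\
\E\max_{u\le v}\Big\|\sum_{j=u}^vy_j\epsilon_j\Big\|_H^2&\le K\sum_{j=1}^ny_j^2.\label{max}
\end{align}
The constants do not depend on the $f_j$ or the $y_j$.
\end{lemma}

\begin{proof}
By \eqref{cov} and duality, $|\E(Y_j\mid\mathcal F_{j-h})|_p\le2\phi(h)^{1/2}|Y_j|_p$. Write $Y_j=\sum_{h\ge0}D_{j,h}$, where
\[
D_{j,h}=\E(Y_j\mid\mathcal F_{j-h})-\E(Y_j\mid\mathcal F_{j-h-1}).
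\]
For fixed $h$ these are martingale differences with $|D_{j,h}|_p\le4\phi(h)^{1/2}|Y_j|_p$. Applying Burkholder's inequality for each $h$ and summing the norms by (A4) gives \eqref{scalar}.

For \eqref{max} assume $\sum y_j^2=1$. Let $M_h$ be the largest absolute increment of any of the curves $\sum_{j=u}^vy_j\epsilon_j$ between neighbouring points of the grid $2^{-h}\mathbb Z\cap[0,1]$. There are $2^h$ pairs of neighbours, so \eqref{scalar} and (A3) give $|M_h|_J\le K2^{h/J-h\theta}$. If $2^{-h_0-1}<|t-t'|\le2^{-h_0}$, dyadic approximation of $t$ and $t'$ bounds the increment between them by $2\sum_{h\ge h_0}M_h$. All H\"older quotients are therefore at most $4\sum_{h\ge0}2^{h\gamma}M_h$, which is bounded in $L^J$. The values at $t=0$ are covered by \eqref{scalar} with $p=2$.
\end{proof}

For a random index $u$, write $u\approx k_i$ if $u-k_i=\Op(1)$. Since $\E\|X_j\|\le K$, Markov's inequality gives
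\begin{equation}\label{few}
\sum_{j:\,|j-k_i|\le N}(\|X_j\|+\|\epsilon_j\|)=\Op(1)\qquad\text{whenever }N=\Op(1).
\end{equation}
Put $\tau_i=s_i-s_{i-1}$ and
\[
U_i=\frac{\Sigma_{k_i}-\Sigma_{k_{i-1}}}{\sqrt n},\qquad
g_i=\frac{\tau_i\tau_{i+1}}{(\tau_i+\tau_{i+1})^{3/2}},\qquad
(\Lambda f)_i=\frac{\tau_{i+1}f_i-\tau_if_{i+1}}{(\tau_i+\tau_{i+1})^{3/2}},\qquad Z=\Lambda U.
\]
Here $\Lambda$ maps $m+1$ curves to $m$ curves. By \eqref{max}, $\|U_i\|_H$ and $\|Z_i\|_H$ are $\Op(1)$.

\begin{lemma}\label{local}
Let $u\approx k_{i-1}$, $v\approx k_i$ and $\rho(k)=\min(k-u,v-k)$. Then
\begin{gather}
\sum_{j=u+1}^vX_j=n\tau_i\mu_i+\sqrt n\,U_i+\Op(1),\label{sum}\\
\max_{u<k<v}\frac{\|C_{u,v}(k)\|}{\rho(k)^{1/2}}=\Op(\sqrt{\log n}),\qquad
\max_{u<k<v}\frac{\|C_{u,v}(k)\|}{\rho(k)^{3/4}}=\Op(1).\label{noise}
\end{gather}
If $l\approx k_{i-1}$ and $r\approx k_{i+1}$, then
\begin{equation}\label{peak}
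C_{l,r}(k_i)/\sqrt{r-l}=\sqrt n\,g_id_i+Z_i+\op(1).
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{sum} follows from \eqref{few}. For \eqref{peak}, insert \eqref{sum} into
\[
C_{l,r}(k_i)=\frac{r-k_i}{r-l}\sum_{j=l+1}^{k_i}X_j-\frac{k_i-l}{r-l}\sum_{j=k_i+1}^rX_j,
\]
and use $k_i-l=n\tau_i+\Op(1)$ and $r-k_i=n\tau_{i+1}+\Op(1)$.

For \eqref{noise} let $\kappa\in\{1/2,3/4\}$ and $M=\max_{k\ne k_{i-1}}\|\Sigma_k-\Sigma_{k_{i-1}}\|/|k-k_{i-1}|^\kappa$. Applying \eqref{max} on each range $2^h\le|k-k_{i-1}|<2^{h+1}$ gives
\[
\E M^2\le K\sum_{0\le h\le\log_2n}2^{h(1-2\kappa)}.
\]
This is $O(\log n)$ for $\kappa=1/2$ and $O(1)$ for $\kappa=3/4$. By \eqref{few}, uniformly in $u<k\le v$,
\[
\Big\|\sum_{j=u+1}^k(X_j-\mu_i)\Big\|\le M|k-k_{i-1}|^\kappa+\Op(1)\le(M+1)\Op(1)(k-u)^\kappa.
\]
Subtracting $\mu_i$ from the data does not change $C_{u,v}$, and $\frac{k-u}{v-u}(v-u)^\kappa\le(k-u)^\kappa$. So $\|C_{u,v}(k)\|$ is at most twice the right-hand side. The same argument from the endpoint $v$ gives the bound with $(v-k)^\kappa$.
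\end{proof}

\subsection{Proof of Theorem \ref{seg}}

Let $a<b$, $l\approx k_a$ and $r\approx k_b$. We show by induction on $b-a$ that BINSEG$(l,r)$ w.h.p.\ records exactly $b-a-1$ points, lying within $\Op(1)$ of $k_{a+1},\dots,k_{b-1}$ respectively. Write $w=w_{l,r}$, and let $\lambda$ be the maximum of \eqref{bs}, attained at $\hat k$.

If $b=a+1$, then $w(k)^2\ge\min(k-l,r-k)/2$ and \eqref{noise} give $\lambda=\Op(\sqrt{\log n})$. So the routine stops w.h.p.

Let $b>a+1$, and call $l,k_{a+1},\dots,k_{b-1},r$ the knots. W.h.p.\ consecutive knots are at least $cn$ apart. By definition,
\begin{equation}\label{dom}
\|C_{l,r}(k)\|_2\le\lambda w(k)\quad(l\le k\le r),\qquad\text{with equality at }\hat k.
\end{equation}

\emph{The routine splits.} Let $v$ be the knot after $k_{a+1}$. By \eqref{peak}, \eqref{chord} and $w\le\sqrt n/2$, w.h.p.
\[
cn\le\|C_{l,v}(k_{a+1})\|_2\le2\max_k\|C_{l,r}(k)\|_2\le\lambda\sqrt n.
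\]
Hence $\lambda\ge c\sqrt n>\xi_n$.

\emph{It splits near a knot.} Let $u\le\hat k\le v$ be consecutive knots and $\rho=\min(\hat k-u,v-\hat k)$. As a function of a real variable, $w$ satisfies $w''=-1/(4w^3)\le-2n^{-3/2}$. This concavity gives the first inequality below, and \eqref{chord} with \eqref{dom} gives the second:
\[
\frac{\lambda(\hat k-u)(v-\hat k)}{n^{3/2}}
\le\lambda\Big(w(\hat k)-\frac{v-\hat k}{v-u}w(u)-\frac{\hat k-u}{v-u}w(v)\Big)
\le\|C_{u,v}(\hat k)\|_2.
\]
The left side is w.h.p.\ at least $c\rho$. The right side is at most $\Op(1)\rho^{3/4}$, by \eqref{noise} applied to each of the finitely many pairs of consecutive knots. Thus $\rho=\Op(1)$.

\emph{That knot is not $l$ or $r$.} Within any fixed distance of $l$ or $r$ we have $C_{l,r}(k)=\Op(1)$, by \eqref{few} and \eqref{sum}. On the other hand $\|C_{l,r}(\hat k)\|_2\ge\lambda/\sqrt2$. So $\min(\hat k-l,r-\hat k)\to\infty$ in probability, and w.h.p.\ the knot nearest to $\hat k$ is some $k_i$ with $a<i<b$.

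For each such $i$, let $\tilde k_i=\hat k$ if $k_i$ is the nearest knot, and $\tilde k_i=k_i$ otherwise. Then $\tilde k_i\approx k_i$, so the induction hypothesis applies to $(l,\tilde k_i)$ and $(\tilde k_i,r)$. W.h.p.\ the two recursive calls are those of one of these finitely many $i$, which completes the induction. \qed

\subsection{Preparations for the proof of Theorem \ref{main}}

If $m=0$, Theorem \ref{main} follows from Theorem \ref{seg}, so let $m\ge1$. On the event $\hat m\ne m$, whose probability tends to zero, we replace the estimated segmentation by the true one. Then $\hat k_i\approx k_i$ for all $i$. The first two lemmas reduce the detectors and the bootstrap to sums over the true segments.

\begin{lemma}\label{det}
We have $\hat T_i=\sqrt n\,g_i(\|d_i\|-\Delta)+\Op(1)$. If $\|d_i\|\le\Delta$, then $\hat T_i\le\max_\cE Z+\op(1)$.
\end{lemma}

\begin{proof}
Let $l=\hat k_{i-1}$ and $r=\hat k_{i+1}$. By \eqref{peak}, $\|C_{l,r}(k_i)\|\ge cn$ w.h.p. Apply \eqref{chord} and \eqref{noise} with $(u,v)=(l,k_i)$. Uniformly in $0\le x\le k_i-l$ we get
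\begin{align*}
\|C_{l,r}(k_i-x)\|&\le\Big(1-\frac x{k_i-l}\Big)\|C_{l,r}(k_i)\|+\Op(1)x^{3/4}\\
&\le\|C_{l,r}(k_i)\|-cx+\Op(1)x^{3/4}\ \le\ \|C_{l,r}(k_i)\|+\Op(1).
\end{align*}
The same holds to the right of $k_i$. Also $w_{l,r}(\hat k_i)^2/\sqrt{r-l}=\sqrt n\,g_i+\op(1)$. So \eqref{peak} yields
\[
\hat T_i=\|\sqrt n\,g_id_i+Z_i\|-\sqrt n\,g_i\Delta+\op(1),
\]
and the first claim follows.

Let this norm be attained at $t$ with sign $\sigma$, and put $e=(i,\sigma,t)$. If $\|d_i\|\le\Delta$, then $\hat T_i\le Z(e)+\op(1)$. Maximality gives $\sigma d_i(t)\ge\|d_i\|-2\|Z_i\|/(\sqrt n\,g_i)$. By compactness and continuity of $d_i$, there is w.h.p.\ a point $(i,\sigma,t')\in\cE$ with $|t-t'|=\op(1)$. Since $\|Z_i\|_H=\Op(1)$, we obtain $Z(e)\le\max_\cE Z+\op(1)$.
\end{proof}

The bootstrap counterpart of $U_i$ is
\[
V_i=\frac1{\sqrt n}\sum_{k\in I_i}\zeta_kB_k,\qquad B_k=\frac1{\sqrt L}\sum_{j=k}^{k+L-1}\epsilon_j,\qquad I_i=\{k:k_{i-1}+2L<k<k_i-2L\}.
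\]

\begin{lemma}\label{boot}
We have $\cE\subset\hat\cE$ w.h.p., $\hat W=\Lambda V+\op(1)$, and $q^*=\Op(1)$.
\end{lemma}

\begin{proof}
By \eqref{sum}, $\hat\mu_i-\mu_i=\Op(n^{-1/2})$. On $\cE$ we have $\sigma\hat d_i(t)\ge\|\hat d_i\|-2\|\hat d_i-d_i\|$, which gives the first claim.

Next, $V_i=\sum_jy_j\epsilon_j$, where $y_j$ is $(nL)^{-1/2}$ times a sum of at most $L$ multipliers. Thus $\E y_j^2\le1/n$, and \eqref{max}, applied conditionally on the multipliers, gives $V_i=\Op(1)$.

W.h.p.\ all $|\hat k_i-k_i|\le L$. Then, for $a\in\{i,i+1\}$ and $k\in I_a$, the block of residuals in $\hat W_i$ sums to $\sqrt LB_k+L(\mu_a-\hat\mu_a)$, and the weight in front of $\zeta_k$ is constant on $I_a$. We split $\hat W_i$ into three parts.
\begin{itemize}
\item The terms $\sqrt LB_k$ contribute $(\Lambda V)_i+\op(1)$.
\item The terms $L(\mu_a-\hat\mu_a)$ contribute $\Op(\sqrt{L/n})$, because $\sum_{k\in I_a}\zeta_k=\Op(\sqrt n)$.
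\item The remaining $k$ lie within $2L$ of $k_{i-1}$, $k_i$ or $k_{i+1}$. They give $O(L^2)$ products $\zeta_k\hat\epsilon_{ij}$, each of norm at most $|\zeta_k|(\|X_j\|+\|\hat\mu_i\|+\|\hat\mu_{i+1}\|)$. By Markov's inequality they contribute $\Op(L^2/\sqrt{nL})$.
\end{itemize}
As $L^3/n\to0$, the second claim follows. In particular $T^*=\Op(1)$. Finally, $|q^*|>x$ implies $\p^*(|T^*|>x)\ge\min(\alpha,1-\alpha)$. Therefore $\p(|q^*|>x)\le\p(|T^*|>x)/\min(\alpha,1-\alpha)$.
\end{proof}

Given the data, the $V_i$ are independent centered Gaussian processes. We now compare their covariances with the limit of $U$. Subsequences are needed only because the law of the errors may depend on $n$.

\begin{lemma}\label{clt}
Every subsequence has a further subsequence along which the following holds. The kernels $\Gamma_n$ converge uniformly to a continuous $\Gamma$. The vector $U$ converges weakly in $C([0,1])^{m+1}$ to a vector $\mathbb U$ of independent centered Gaussian processes with covariances $\tau_i\Gamma$. For all $t,t'$, the conditional covariance of $V_i(t)$ and $V_i(t')$ tends to $\tau_i\Gamma(t,t')$ in probability.
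\end{lemma}

\begin{proof}
By \eqref{max}, $U$ is tight and the $\Gamma_n$ are bounded and equicontinuous. Choose a subsequence along which both converge. By \eqref{cov}, the autocovariances of the errors at lag $h$ are bounded by $K\phi(h)^{1/2}$. So, for $N\le n$,
\[
\big|\E[\Sigma_N(t)\Sigma_N(t')]/N-\Gamma_n(t,t')\big|\le\delta_N:=K\sum_{h\ge1}\min(1,h/N)\phi(h)^{1/2},
\]
and $\delta_N\to0$ as $N\to\infty$. Two different segments contain at most $h$ pairs of indices at lag $h$, so the covariances between different $U_i$ are bounded by $\delta_n$. Hence the covariances of $U$ have the stated limits.

To see that the limit is Gaussian, take a linear combination of values of $U$. It equals $n^{-1/2}\sum_jY_j$ with centered $Y_j=f_j(\epsilon_j)$ and $|Y_j|_4\le K$. Cut the indices into $O(n^{1/3})$ blocks of length at most $n^{2/3}$, separated by gaps of length $h=\lfloor n^{1/3}\rfloor$. By \eqref{scalar}, the gaps contribute variance $O(n^{-1/3})$. By \eqref{cov}, making the blocks independent changes the characteristic function of their sum by $O(h\phi(h)^{1/2})$ and its variance by $O(\sum_{j\ge h}\phi(j)^{1/2})$. Both tend to zero, since $\phi^{1/2}$ is nonincreasing and summable. By \eqref{scalar}, the fourth moments of the normalized blocks sum to $O(n^{-1/3})$. Lyapunov's theorem now applies.

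The conditional covariance of $V_i$ is $n^{-1}\sum_{k\in I_i}B_k(t)B_k(t')$. Its mean tends to $\tau_i\Gamma(t,t')$ because $\delta_L\to0$. By \eqref{scalar} with $p=4$, the summands have bounded variances. By \eqref{cov}, two of them at lag $h\ge L$ have covariance at most $K\phi(h-L+1)^{1/2}$. So its variance is $O(L/n)$.
\end{proof}

\begin{lemma}\label{atom}
Let $G=\Lambda\mathbb U$ and $D=\max_\cE G$, and let $q$ be the $(1-\alpha)$-quantile of $D$. Under {\rm(N)}, $\p(D=q)=0$.
\end{lemma}

\begin{proof}
Let $\cE_+$ be the set of $e\in\cE$ with ${\rm Var}\,G(e)>0$. The variance at $(i,\sigma,t)$ is a positive multiple of $\Gamma(t,t)$. If $\alpha\ge1/2$, then (N) gives $\cE_+=\cE$. If $\alpha<1/2$, it gives $\cE_+\ne\emptyset$ and hence $q>0$. Almost surely $G$ vanishes on $\cE\setminus\cE_+$. So in both cases a maximum equal to $q$ is attained in $\cE_+$.

Fix $e\in\cE_+$ and write $G=G(e)\psi+G'$, where $\psi={\rm Cov}(G(\cdot),G(e))/{\rm Var}\,G(e)$. Then $G'$ is independent of $G(e)$. Let $A\subset\cE$ be a compact neighbourhood of $e$ on which $\psi>0$. Given $G'$, the maximum $\max_AG$ is a strictly increasing function of the normal variable $G(e)$. Thus $\p(\max_AG=q)=0$. Countably many such sets $A$ cover $\cE_+$.
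\end{proof}

\subsection{Proof of Theorem \ref{main}}

Part (i) is the case $\Srel=\emptyset$ of part (ii). By Theorem \ref{seg}, w.h.p.\ $|\hat s_i-s_i|\le\log(n)/n$ for all $i$, so we only need to know which indices are selected. By Lemma \ref{det}, $\hat T_i\to+\infty$ in probability if $\|d_i\|>\Delta$, and $\hat T_i\to-\infty$ if $\|d_i\|<\Delta$. Since $q^*=\Op(1)$, this proves \eqref{power} and the last assertion of (ii).

For \eqref{level}, let $\pi_n$ be the probability that $\hat T_i>q^*$ for some $i$ with $\|d_i\|\le\Delta$. We must show that $\pi:=\limsup_n\pi_n\le\alpha$. Pass to a subsequence along which $\pi_n\to\pi$ and Lemma \ref{clt} holds, and take $G$, $D$ and $q$ from Lemma \ref{atom}.

Fix $x<x'<q$, so that $\p(D>x')>\alpha$. As $G$ is continuous, there is a \emph{finite} set $F\subset\cE$ with $\p(\max_FG>x')>\alpha$. By Lemma \ref{boot}, w.h.p.\ $F\subset\hat\cE$, and then
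\begin{align*}
\p^*(T^*>x)&\ge\p^*\big(\max_F\Lambda V>x'\big)-\p^*\big(\max_F|\hat W-\Lambda V|>x'-x\big)\\
&\ge\p\big(\max_FG>x'\big)-\op(1).
\end{align*}
In the last step, the subtracted term is $\op(1)$ because its expectation tends to zero. For the first term, $(\Lambda V)|_F$ is conditionally centered Gaussian with covariance matrix tending in probability to that of $G|_F$, and we use the portmanteau theorem for open sets.

Hence w.h.p.\ $\p^*(T^*>x)>\alpha$, that is, $q^*>x$. Lemmas \ref{det} and \ref{clt} now give
\[
\pi\le\limsup_n\p\big(\max_\cE Z+\op(1)>x\big)\le\p(D\ge x).
\]
Letting $x\uparrow q$, we obtain
\begin{equation}\label{final}
\pi\le\p(D\ge q)\le\alpha+\p(D=q).
\end{equation}
The last term vanishes by Lemma \ref{atom}. \qed

\subsection{Proof of Proposition \ref{counter}}

This subsection is not needed for the theorems. Let $z>0$ be the standard normal $(1-\alpha)$-quantile. Take $m=1$, $\Delta=1$, and $s=s_1$ so close to $1$ that $2s-1>2z(1-s)$. Put
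\[
\mu_1(t)=d(t)=1-t,\qquad\mu_2=0,\qquad\epsilon_j(t)=A\eta_j\max(t-\tfrac12,0),
\]
where the $\eta_j$ are independent and uniform on $[-1,1]$ and $A$ is a large constant. Then $\Srel=\emptyset$. Write $\hat k=\hat k_1$ and $N=\hat k-k_1$, so that $N=\Op(1)$ by Theorem \ref{seg}.

\emph{The estimate is often late.} Let $Q(k)=\|C_{0,n}(k)\|_2^2/w_{0,n}(k)^2$. For fixed $k-k_1$ we have $C_{0,n}(k)/w_{0,n}(k)^2=d+\op(1)$. The increments of $C_{0,n}$ and $w_{0,n}^2$ at $k$ are $X_k-sd+\op(1)$ and $1-2s+o(1)$. Hence
\[
Q(k)-Q(k-1)=2\langle d,X_k\rangle-\|d\|_2^2+\op(1)=\frac{A\eta_k}{24}\pm\frac13+\op(1),
\]
with the plus sign for $k\le k_1$. So $Q(k_1+\cdot)-Q(k_1)$ converges on finite sets to a two-sided random walk. Its two halves are independent, with steps distributed as $A\eta_1/24-1/3$. The walk has an a.s.\ unique maximizer $N_\infty$, whose law is symmetric. Since $N$ is tight, it converges weakly to $N_\infty$. As $A\to\infty$,
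\[
\p(N_\infty=0)\le\p(\eta_1+\dots+\eta_j\le8j/A\text{ for all }j)\to0,
\]
because the walk $\eta_1+\dots+\eta_j$ a.s.\ takes a positive value. We can therefore fix $A$ with $\p(N_\infty>0)>\alpha$.

\emph{A late estimate is selected.} Let $N>0$. Evaluating the CUSUM at $k=k_1$ and $t=0$, where there is no noise, gives
\[
\sqrt n\,\hat T_1\ge w_{0,n}(k_1)^2-w_{0,n}(\hat k)^2=N\Big(\frac{k_1+\hat k}n-1\Big)=N\big(2s-1+\op(1)\big).
\]
W.h.p.\ all points of $\hat\cE$ have $\sigma=1$ and $t\le1/2$. There $\hat W_1(t)=(1-t)\hat W_1(0)$, so $T^*\le\max(\hat W_1(0),0)$. At $t=0$ the residuals equal $N/\hat k$ for $j\le k_1$, equal $-k_1/\hat k$ for $k_1<j\le\hat k$, and vanish afterwards. Their absolute values sum to at most $2N$. So the squares of the block sums add up to at most $2N\cdot2NL$, and blocks starting after $\hat k$ vanish. The conditional variance of $\hat W_1(0)$ is therefore at most $4N^2(1-\hat k/n)^2/n$, which gives
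\[
\sqrt n\,q^*\le N\big(2z(1-s)+\op(1)\big).
\]
By the choice of $s$, $\liminf_n\p(\hat T_1>q^*)\ge\p(N_\infty>0)>\alpha$. \qed

\end{document}
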